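\documentclass[12pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\upd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title[On the cascade of condensates for integer variables]{On the cascade of condensates in large deviations of integer variables, with application to sums of two powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the $k$-th moment of a fat tailed sample is forced above its typical value, the excess is expected to sit on one variable and to leave the others undisturbed. We ask whether this remains true for integer variables, whose $k$-th powers are far apart. Let $k\ge3$, and let the mass function be positive with $q(x+1)/q(x)\to1$. Fix the mean exactly, below its typical value, and fix the moment exactly, in the condensed phase. For all but a vanishing fraction of the values of the moment, we prove that the sample contains a cascade of $s_k\ge2$ condensates, where $s_k\sim k\log2$. The condensates carry out the greedy algorithm for writing the excess as a sum of $k$-th powers. We obtain the probability of the deviation up to a factor $1+o(1)$.

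For power law tails and an unconstrained mean, we determine the number of condensates and the exponent of the probability in an explicit range of parameters, again for almost all values of the moment. When the fifth moment is fixed exactly, the number of condensates runs through $1,2,3,4$ and then drops to $3$ as the tail becomes lighter. The last transition rests on a result of independent interest: almost all intervals of length $R^{1-2/k+\eps}$ near $R$ contain a sum of two positive $k$-th powers. This exponent is optimal, and confirms an expectation of Br\"udern and Wooley.
\end{abstract}

\maketitle

A large deviation of a sum of $N$ fat tailed variables is usually the work of a single term, the condensate. Filiasi {\em et al.} \cite{Filiasi} describe this as a spontaneous breaking of the permutation symmetry of the sample, and extend the description to samples in which both the mean and the $k$-th moment are prescribed. Their concentration ansatz singles out one variable, of order $N^{1/k}$, which carries the excess of the moment. All other variables follow an exponentially tilted law. The same picture is found in \cite{SEM1,SEM2}, and rigorous localization results for continuous variables are given in \cite{Chatterjee,Nam}.

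The moment constraint is treated in \cite{Filiasi} for variables with a density. The basic example of that paper, however, is a power law on the integers, and its physical model is a gas of particles, as in \cite{Bialas,EMZ}. Putting these ingredients together raises a question that does not seem to have been asked. An integer condensate can only contribute a perfect $k$-th power to the moment. Near $N$ such powers are about $N^{1-1/k}$ apart, and for $k\ge3$ this is much more than the Gaussian fluctuations, of order $N^{1/2}$, of the rest of the sample. {\em Which variables carry the remainder?}

We show that the symmetry breaks again, possibly several times. The largest variable still carries the excess to leading order, but it is followed by a definite number of smaller condensates, whose sizes are dictated by additive number theory.

After fixing the setting in Sec.~\ref{sec:setting}, we treat the problem with two exact constraints in Sec.~\ref{sec:mean}. For every $k\ge3$ and almost every value of the excess, we find the asymptotic joint law of the condensates and the probability of the deviation. In Sec.~\ref{sec:power} we release the mean and consider power law tails. The greedy cascade then competes with configurations that use one condensate fewer but choose the condensates more carefully. We prove that the cascade wins below an explicit tail index. Under an arithmetic condition, we prove that it loses above that index. For an exact constraint this condition holds for $k=5,8,11,15,\dots$, a set of density $\frac12\log2$. The proof requires the optimal exponent for sums of two $k$-th powers in almost all short intervals, which is the subject of Sec.~\ref{sec:two}. For cubes it lowers the exponent $7/18$ of Ref.~\cite{BW} to $1/3$.

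\section{Large deviations of a moment for integer variables}
\label{sec:setting}

Let $X_1,\dots,X_N$ be i.i.d.\ with mass function $q(x)>0$ on $\{0,1,2,\dots\}$. Write $X_{(1)}\ge X_{(2)}\ge\dots$ for the ordered sample, and $\langle\cdot\rangle_q$ for expectation under $q$. Throughout, $k\ge3$ is a fixed integer and
\[ \rho=1-\frac1k \ . \]
We shall require $\sum_iX_i^k$ to be close to $N\mu+n$, where $N\mu$ is the amount supplied by a sample without condensates. The {\em excess} $n$ is a real number in $[aN,2aN]$, with $a>0$ arbitrary and fixed.

A statement holds {\em for almost all $n$} if, as $N\to\infty$, it holds uniformly outside a subset of $[aN,2aN]$ of Lebesgue measure $o(N)$. Some exceptions are unavoidable, since $n$ may itself be a $k$-th power. The letters $c,C$ denote positive constants that may change from line to line, and $f\ll g$ means $f=O(g)$.

The {\em greedy digits} $x_j$ and the remainders $r_j$ of $n$ are defined by
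\[ r_0=n \ , \qquad x_j=\lfloor r_{j-1}^{1/k}\rfloor \ , \qquad r_j=r_{j-1}-x_j^k \ . \]
We also need the distance $r_j'=(x_j+1)^k-r_{j-1}$ to the next power. For each fixed $j\ge1$ and almost all $n$,
\begin{equation}
\label{generic}
r_j=N^{\rho^j+o(1)} \ , \qquad r_j'=N^{\rho^j+o(1)} \ , \qquad x_j=N^{\rho^{j-1}/k+o(1)} \ .
\end{equation}
Indeed $r_j+r_j'=(x_j+1)^k-x_j^k$, so by induction $r_j,r_j'\ll N^{\rho^j}$ and $x_j\ll N^{\rho^{j-1}/k}$. There are thus $O(N^{1-\rho^j})$ possible strings $(x_1,\dots,x_j)$. For each string, the set of $n$ with $\min(r_j,r_j')<N^{\rho^j}/\log N$ has measure at most $2N^{\rho^j}/\log N$. Discarding these sets, of total measure $O(N/\log N)$, gives (\ref{generic}).

\section{Large deviations at fixed mean}
\label{sec:mean}

In this section we assume only that $q(x+1)/q(x)\to1$. This covers discrete power laws, log-normal laws and stretched exponentials. Fix $\bar x$ with $0<\bar x<\langle X\rangle_q$. There is a unique $\beta>0$ for which
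\[ p(x)=\frac{q(x)e^{-\beta x}}{Z} \ , \qquad Z=\sum_xq(x)e^{-\beta x} \ , \]
has mean $\bar x$. Let $\mu=\langle X^k\rangle_p$, let $\Sigma$ be the covariance matrix of $(X,X^k)$ under $p$, and let $\sigma^2=\det\Sigma/\Sigma_{11}$.

The vectors $(x,x^k)$ generate the lattice $\Lambda=\{(u,v)\in\mathbb{Z}^2: u\equiv v \bmod d\}$, where $d$ is the greatest common divisor of the numbers $x^k-x$. Put $A=\lfloor N\bar x\rfloor$, and let $B$ be the largest integer not exceeding $N\mu+n$ with $(A,B)\in\Lambda$. We study the event
\[ E=\left\{\sum_{i=1}^NX_i=A \ , \quad \sum_{i=1}^NX_i^k=B\right\} \ . \]
This is the integer version of the concentrated region in the phase diagram of \cite{Filiasi}. It describes a lattice gas in which both the number of particles and the on-site energy $\sum_iX_i^k$ are conserved.

\subsection{The cascade of condensates}

A heuristic count for $k=3$ shows what to expect. A variable of size $x$ costs about $\beta x$ in log-probability, whereas a collective shift of $\sum_iX_i^3$ by $r$ costs about $r^2/N$. The first condensate leaves a remainder of order $N^{2/3}$. Spreading it over the sample costs $N^{1/3}$, while a second condensate costs only $N^{2/9}$. The new remainder, of order $N^{4/9}$, is lost in the normal fluctuations. So there should be two condensates.

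For general $k$ the costs $r^{1/k}$ and $r^2/N$ cross at $r=N^\tau$. Accordingly we define
\[ \tau=\frac{k}{2k-1} \ , \qquad s=s_k=\min\{j:\rho^j<\tau\} \ . \]
For $k=3,4,5,6,7,8$ one finds $s_k=2,2,3,4,5,5$, and $s_k\sim k\log2$ for large $k$.

\begin{theorem}
\label{th:cascade}
Under the assumptions of this section, the following holds for almost all $n$. Conditionally on $E$, with probability tending to one,
\[ X_{(j)}=x_j\quad(j<s) \ , \qquad X_{(s)}=(1+o(1))\,x_s \ , \qquad X_{(s+1)}\le\frac5\beta\log N \ . \]
Up to $o(1)$ in total variation, the conditional law of $X_{(s)}$ is proportional to
\[ \omega(y)=p(y)\exp\left(-\frac{(r_{s-1}-y^k)^2}{2\sigma^2N}\right) \ . \]
Moreover
\begin{equation}
\label{sharp}
P\{E\}=(1+o(1))\,Z^Ne^{\beta A}\,\frac{d\,N^{s-1}}{2\pi\sqrt{\det\Sigma}}\ \prod_{j=1}^{s-1}p(x_j)\ \sum_{y\ge0}\omega(y) \ .
\end{equation}
\end{theorem}

Thus all condensates but the last are frozen: their values do not fluctuate at all.

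\subsection{Derivation in the general case}

On $E$ the product measures built from $q$ and from $p$ differ by the constant factor $Z^Ne^{\beta A}$, so we work under $p$. Comparing denominators shows that $\rho^j\ne\tau$ for all $j$. Hence $\rho^{s-1}>\tau$ and $\rho^s>\rho\tau=1-\tau$, and we can fix $\eta>0$ with
\begin{equation}
\label{eta}
\rho^{s-1}>\tau+\eta \ , \qquad 1-\tau+\eta<\rho^s<\tau-\eta \ .
\end{equation}
In particular $\tau-\eta>1/2$.

The condensates will be removed one at a time. Call $\{\sum_{i\le m}(X_i,X_i^k)=(A',B')\}$ an {\em event with residual $r$} if $(A',B')\in\Lambda$ and
\[ m=N-O(1) \ , \qquad A'=N\bar x+O(N^{1/k}) \ , \qquad B'=N\mu+r+O(1) \ . \]
The event $E$ has residual $n$, and on $E$ all variables are $O(N^{1/k})$. Removing a variable of value $y=O(N^{1/k})$ turns an event with residual $r$ into one with residual $r-y^k$.

We write $F(r)$ for the probability of an event with residual $r$, and $F(r;\mathcal{A})$ for the probability of its intersection with $\mathcal{A}$. We write $M$ for the largest of the $m$ variables. The following estimates are uniform over such events, and are proved in \ref{app:local}.

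\begin{lemma}
\label{lem:local}
(a) If $|r|\le N^{\tau-\eta}$, then $F(r)$ and $F(r;M\le5\beta^{-1}\log N)$ are both equal to
\[ (1+o(1))\,\frac{d}{2\pi N\sqrt{\det\Sigma}}\,e^{-r^2/(2\sigma^2N)} \ . \]
(b) If $r\le-N^{\tau-\eta}$, then $F(r)\le e^{-cr^2/N}$. If $r\ge N^{\tau-\eta}$, then $F(r)\le e^{-c\min(r^2/N,\,r^{1/k})}$.

\noindent
(c) If $N^{\tau+\eta}\le r\ll N$ and $\lambda\in(0,1)$ is fixed, then
\[ F(r)=e^{-(\beta+o(1))r^{1/k}} \ , \qquad F(r;M^k\le\lambda r)=o(F(r)) \ . \]
\end{lemma}

Assume (\ref{generic}) for all $j\le s$. Fix $j\le s$, consider an event with residual $r=r_{j-1}$, and put $x=x_j$ and $D=x^{k-1}$. For a possible value $y$ of the maximum write $v=r-y^k$. Then
\begin{equation}
\label{peel}
m\,p(y)\,F(v;M<y)\le F(r;M=y)\le m\,p(y)\,F(v) \ ,
\end{equation}
where the left side is the contribution of the samples whose maximum is attained only once.

Since $p(y+1)/p(y)\to e^{-\beta}$, we have $p(y)\ll p(x)$ for $y>x$. For $y\le x$ we have $v\ge x^k-y^k\ge(x-y)D$, and so $p(y)\le p(x)e^{Cv/D}$.

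Fix $\eps>0$, small in terms of $\beta$, $k$ and the constant $c$ of Lemma~\ref{lem:local}(b). If $0\le v<(1-\lambda)r$, then $v/D\le2(1-\lambda)^\rho v^{1/k}$. We can therefore fix $\lambda$ so close to $1$ that
\begin{equation}
\label{ratio}
p(y)\le p(x)\,e^{\eps v^{1/k}} \qquad \mbox{whenever } \lambda r<y^k\le x^k \ .
\end{equation}
By Lemma~\ref{lem:local}(c), only the values with $y^k>\lambda r$ matter. There are $O(N^{1/k})$ of them.

{\em The steps $j<s$.} Here $r_j\ge N^{\tau+\eta}$, so $F(r_j)=\exp(-(\beta+o(1))r_j^{1/k})$. Since $r_j^{1/k}\ll x^\rho$, we have $P\{M\ge x\}\le Ne^{-\beta x/2}=o(F(r_j))$. For $y=x$, both sides of (\ref{peel}) are therefore $(1+o(1))Np(x)F(r_j)$.

If $y>x$, then $v\le-r_j'$, and Lemma~\ref{lem:local}(b) gives $p(y)F(v)\ll p(x)\exp(-c\,r_j'^2/N)$. The inequality $\rho^j>\tau$ is equivalent to $2\rho^j-1>\rho^j/k$. Hence $r_j'^2/N$ exceeds $r_j^{1/k}$ by a power of $N$, and these terms are negligible.

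If $y<x$, then $v\ge r_j+x^k-(x-1)^k\ge(2-o(1))r_j$. By (\ref{ratio}) and Lemma~\ref{lem:local}(c),
\[ p(y)F(v)\le p(x)\exp\left(-(\beta-3\eps)\,2^{1/k}r_j^{1/k}\right) \ . \]
These terms are negligible too, because $(\beta-3\eps)2^{1/k}>\beta$.

We conclude that
\begin{equation}
\label{recursion}
F(r_{j-1})=(1+o(1))\,Np(x_j)\,F(r_j) \ .
\end{equation}
We have also shown that, with conditional probability tending to one, the maximum equals $x_j$ and is attained once. Up to $o(1)$ in total variation, the other variables are then an i.i.d.\ sample conditioned on an event with residual $r_j$.

{\em The step $j=s$.} Now $D=N^{\rho^s+o(1)}$. Let $J=\{y:|v|\le N^{\tau-\eta}\}$. This set contains $x$, because $r_s\ll D$, and all its elements are $(1+o(1))x$. For $y\in J$, (\ref{peel}) and Lemma~\ref{lem:local}(a) give
\begin{equation}
\label{last}
F(r;M=y)=(1+o(1))\,\frac{d}{2\pi\sqrt{\det\Sigma}}\,\omega(y) \ .
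\end{equation}
The same formula holds if all other variables are required to be at most $5\beta^{-1}\log N$.

For $y\notin J$, we use $\omega(x)\ge p(x)e^{-CD^2/N}$ to get
\[ \log\frac{p(y)}{\omega(x)}\le C\left(1+\frac{|v|}{D}+\frac{D^2}{N}\right)=o\left(\frac{v^2}{N}\right) \ . \]
The last step holds because, by (\ref{eta}), $|v|$ exceeds both $D$ and $N/D$ by a power of $N$. It follows that $\sum_{y\notin J}\omega(y)=o(\omega(x))$.

If in addition $v>0$ and $y^k>\lambda r$, then $\log(p(y)/\omega(x))\le2\eps v^{1/k}$, by (\ref{ratio}) and the inequality $2\rho^s-1<(\tau-\eta)/k$. So Lemma~\ref{lem:local}(b) gives $p(y)F(v)\le\omega(x)e^{-N^c}$ for all $y\notin J$ with $y^k>\lambda r$, whatever the sign of $v$. Thus $J$ carries all but a fraction $o(1)$ of both $F(r)$ and $\sum_y\omega(y)$. Together with (\ref{recursion}) and (\ref{last}), this proves Theorem~\ref{th:cascade}. \done

\subsection{Relation to the single big jump}

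Local versions of the single big jump principle \cite{DDS,AL,BBY} assume that the probability of a cell varies smoothly with its position. This fails for $X^k$, however regular $q$ may be. Specially constructed irregular weights are known to destroy condensation along suitable sequences of sizes \cite{Janson,ZRP}. Here the weights are regular, the cascade occurs for all large $N$, and its length depends on $k$ alone.

The scale $N^\tau$ is Nagaev's crossover \cite{Nagaev} for a stretched exponential tail of index $1/k$. The Cram\'er function obtained in \cite{Filiasi} is not affected by the cascade. The probability itself is: by (\ref{recursion}) and Lemma~\ref{lem:local}(c), it is smaller than the one-condensate prediction by a factor $e^{-(\beta+o(1))x_2}$.

\section{Power law tails with unconstrained mean}
\label{sec:power}

Without the constraint on the mean there is no exponential damping, and a condensate costs only a power of $N$. In this section we assume
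\[ q(x)\sim c_0\,x^{-\alpha-1} \ , \qquad \alpha>k \ , \]
and set $\mu=\langle X^k\rangle_q$. We also allow the moment to be observed with a finite resolution. For fixed $h\in[0,1)$ let
\[ E_n=\left\{\left|\sum_{i=1}^NX_i^k-N\mu-n\right|\le\frac{N^h}{2}\right\} \ . \]
The choice $h=0$ fixes the sum exactly.

\subsection{Number of condensates and phase transitions}

The largest remainder that can be hidden at no cost, in the window or in the typical fluctuations, is about $N^w$, and the greedy algorithm reaches it in $g$ steps. Here
\[ w=\max\left(h,\frac12,\frac k\alpha\right) \ , \qquad g=\min\{j:\rho^j<w\} \ . \]
The maximum of an unconditioned sample is of order $N^{1/\alpha}$. We count as condensates the variables that exceed this by a power of $N$. Finally, let
\[ \zeta_{2i}=(1-2/k)^i \ , \qquad \zeta_{2i+1}=\rho\,(1-2/k)^i \ . \]

\begin{theorem}
\label{th:power}
Under the assumptions of this section, suppose that $w$ is not an integer power of $\rho$. The following holds for almost all $n$. Statements on the sample hold conditionally on $E_n$, with probability tending to one.

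(i) Suppose that $\alpha(w-\rho^g)<1$, or that $g-1<k(1-w)$. Then $P\{E_n\}=N^{h-1-\kappa_1+o(1)}$, where $\kappa_1=\alpha(1-\rho^g)-g$. There are $g$ condensates, on the greedy scales:
\[ X_{(j)}=N^{\rho^{j-1}/k+o(1)}\quad(j\le g) \ , \qquad X_{(g+1)}\le N^{1/\alpha+o(1)} \ . \]

(ii) Suppose that $\alpha(w-\rho^g)>1$ and $\zeta_{g-1}<w$. Then $P\{E_n\}=N^{h-1-\kappa_2+o(1)}$, where $\kappa_2=\alpha(1-w)-(g-1)$. There are $g-1$ condensates:
\begin{eqnarray*}
X_{(1)}=N^{1/k+o(1)} \ , \qquad X_{(1)}\cdots X_{(g-1)}=N^{1-w+o(1)} \ , \\
X_{(g-1)}\ge N^{w/k} \ , \qquad X_{(g)}\le N^{1/\alpha+o(1)} \ .
\end{eqnarray*}
\end{theorem}

Since $\rho^{g-1}>w$, we always have $w-\rho^g<w/k$. Hence $w/k>1/\alpha$ in case (ii), and case (i) applies whenever $w=k/\alpha$. In case (ii) the condensates are not greedy, since the first $g-1$ greedy digits have the smaller product $N^{1-\rho^{g-1}+o(1)}$. The single condensate of Ref.~\cite{Filiasi} is recovered when $w>\rho$.

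Consider the exact constraint $h=0$. As $\alpha$ grows from $k$ to $2k$, a new condensate appears at each point $\alpha=k/\rho^j$. For $\alpha\ge2k$ we have $w=1/2$, and the greedy cascade persists at least up to
\[ \alpha_k=\frac{1}{1/2-\rho^g}>2k \ . \]
For $k=3$ it persists for all $\alpha$, because $g-1<k/2$. There is then one condensate for $3<\alpha<9/2$, and there are two for $\alpha>9/2$. For $k=5$ we have $\zeta_3=12/25<1/2$, and the number of condensates is not monotone:
\begin{center}
\begin{tabular}{lccccc}
\hline
$\alpha$ & $(5,\frac{25}{4})$ & $(\frac{25}{4},\frac{125}{16})$ & $(\frac{125}{16},\frac{625}{64})$ & $(\frac{625}{64},\frac{1250}{113})$ & $(\frac{1250}{113},\infty)$ \\
condensates & 1 & 2 & 3 & 4 & 3 \\
\hline
\end{tabular}
\end{center}

The transition at $\alpha_k$ is established whenever $\zeta_{g-1}<1/2$, that is, for $k=5,8,11,15,\dots$. To count these $k$, note that $g-1$ is the integer part of $L_k=\log2/\log(1/\rho)=(k-\frac12)\log2+O(1/k)$. Using $1-2/k=\rho^2(1-(k-1)^{-2})$ we get
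\[ k\log(2\zeta_{g-1})=L_k-\lfloor L_k\rfloor-\frac12\log2+O(1/k) \ . \]
Since $k\log2$ is equidistributed modulo one, these $k$ have density $\frac12\log2$.

We now prove Theorem~\ref{th:power}, writing $\kappa$ for $\kappa_1$ in case (i) and for $\kappa_2$ in case (ii). Note that $\kappa_1-\kappa_2=\alpha(w-\rho^g)-1$.

\subsection{Two ways of realizing the deviation}

We first show that, for every $\eps>0$ and almost all $n$,
\begin{equation}
\label{lower}
P\{E_n\}\ge N^{h-1-\kappa-\eps} \ .
\end{equation}
The construction follows the method of diminishing ranges in Waring's problem \cite{Vaughan}.

Let $\cT$ be a finite nonempty set of tuples $(y_1,\dots,y_j)$ of positive integers, and let $R,H>0$, all depending on $N$. We say that $\cT$ {\em takes $R$ to $H$} if, for all $r\in[R,2R]$ outside a set of measure $o(R)$, at least $c|\cT|H/R$ of its tuples satisfy $r-\sum_iy_i^k\in[H,2H]$.

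If $\cT$ takes $R$ to $H$ and $\cT'$ takes $H$ to $H'$, then $\cT\times\cT'$ takes $R$ to $H'$. Indeed, consider the number of tuples of $\cT$ that send $r$ into the exceptional set of $\cT'$. Its integral over $r$ is $o(|\cT|H)$. By Markov's inequality it is less than $\frac c2|\cT|H/R$ outside a set of measure $o(R)$, and the claim follows.

There are two elementary steps. In both, $H\asymp R^\phi$ for a fixed ratio $\phi$.
\begin{description}
\item[Single step.] If $\rho<\phi<1$, the set $\{y:R/2\le y^k\le2R\}$, of size $\asymp R^{1-\rho}$, takes $R$ to $H$. This is because consecutive powers in that range are $O(R^\rho)$ apart.
\item[Pair step.] If $1-2/k<\phi<\rho^2$ and $\delta>0$ is small, put $U=R^{1/k}$ and $V=R^{\rho-\phi+\delta}$. The integer points of $[U/8,4U]\times[V/8,4V]$ form a set of size $\asymp R^{1-\phi+\delta}$ that takes $R$ to $H$. This follows from Theorem~\ref{th:two} below, since $U^\rho\le V\le U$ and both ratios in (\ref{exceptional}) are $O(R^{-\delta})$.
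\end{description}

We chain such steps to take $aN$ to $N^w/8$. The product of their ratios must be $w$.

In case (i), use $g-1$ single steps of ratio $\rho+\delta$, and a last single step of ratio $w/(\rho+\delta)^{g-1}$. For small $\delta$ this last ratio lies in $(\rho,1)$. The resulting set $\cT$ consists of tuples of length $j=g$, and $|\cT|=N^{1-\rho^g+O(\delta)}$.

In case (ii), the inequalities $\zeta_{g-1}<w<\rho^{g-1}$ force $g-1\ge2$. Use one single step of ratio $\rho+\delta$ if $g-1$ is odd, and then $\lfloor(g-1)/2\rfloor$ pair steps with a common ratio. For small $\delta$, the same inequalities place this ratio in a fixed compact subset of $(1-2/k,\rho^2)$. Now the tuples have length $j=g-1$, and $|\cT|=N^{1-w+O(\delta)}$.

In both cases every tuple satisfies $\prod_iy_i\asymp|\cT|$ and $\min_iy_i^k\ge N^{w+c}$. The remaining $m=N-j$ variables must absorb some $v\in[N^w/8,N^w/4]$. We claim that
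\begin{equation}
\label{bulk}
P\left\{\Big|\sum_{i\le m}X_i^k-N\mu-v\Big|\le\frac{N^h}{2} \ , \ \max_{i\le m}X_i^k<N^{w+c}\right\}\ge N^{h-w-o(1)} \ .
\end{equation}
The variable $X^k$ has span one and is attracted to a stable law of index $\min(2,\alpha/k)>1$, whose density $\varphi$ is bounded, continuous and positive. The norming constants are $a_m=m^{\max(1/2,k/\alpha)}$, with an extra factor $\sqrt{\log m}$ if $\alpha=2k$.

If $h>\max(1/2,k/\alpha)$, the probability in (\ref{bulk}) tends to one. Otherwise we use Gnedenko's local limit theorem \cite[Theorem 4.2.1]{IL}: uniformly in the integer $l$,
\[ a_m\,P\Big\{\sum_{i\le m}X_i^k=l\Big\}=\varphi\big((l-m\mu)/a_m\big)+o(1) \ . \]
The window contains at least $N^h/2$ integers, and each has probability $\asymp1/a_m$. The restriction on the maximum removes at most $m\,P\{X^k\ge N^{w+c}\}\,O(1/a_m)=o(1/a_m)$ from each. This proves (\ref{bulk}).

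Finally, we sum over the positions of the $j$ large variables and over the tuples that send $n$ into $[N^w/8,N^w/4]$. Each sample is counted at most $j!$ times. For almost all $n$ we get
\[ P\{E_n\}\gg N^j\cdot|\cT|N^{w-1}\cdot|\cT|^{-\alpha-1}\cdot N^{h-w-o(1)}=N^{h-1+j-o(1)}|\cT|^{-\alpha} \ . \]
Taking $\delta$ small gives (\ref{lower}).

\subsection{Typical realizations}

It remains to show that no other arrangement does better. Fix a small $\eps>0$. The constants in $O(\eps)$ below depend only on $k$, $\alpha$ and $w$.

Call $X_i$ an {\em outlier} if $X_i>N^{1/\alpha+\eps}$, and let $\nu$ be the number of outliers. Write $X_{(j)}=N^{\theta_j}$ and $\Theta_j=\theta_1+\dots+\theta_j$, and define the cost of the sample as
\[ \cC=\sum_{j\le\nu}(\alpha\theta_j-1) \ . \]
Every term of this sum is positive.

Let $G$ be the event that $\nu\le\nu_0$ and that the $k$-th powers of the non-outliers add up to within $N^{w+2k\eps}$ of $N\mu$. We have $P\{\nu>\nu_0\}\le(CN^{-\alpha\eps})^{\nu_0}$. With $K=N^{k/\alpha+k\eps}\le N^{w+k\eps}$, the sum over non-outliers has terms bounded by $K$, mean $N\mu+O(K)$ and variance $O((N+K^2)\log N)$. Bernstein's inequality then gives $P\{G^c\}\le N^{-\alpha-2}$ for a large constant $\nu_0=\nu_0(\eps)$. This is negligible compared with (\ref{lower}).

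Two further properties hold for almost all $n$. The first is that expensive samples are rare:
\begin{equation}
\label{markov}
\big\langle N^{\cC}\,\mathbf{1}_{E_n\cap G}\big\rangle_q\le N^{h-1+\eps} \ .
\end{equation}
Indeed, a given sample belongs to $E_n$ for a set of $n$ of measure at most $N^h$, and $X_{(1)}\le N$ on $E_n$. The integral over $n$ of the left side is therefore at most
\[ N^h\sum_{j\le\nu_0}N^j\left(N^{-1}\langle X^\alpha\mathbf{1}_{X\le N}\rangle_q\right)^j\ll N^h(\log N)^{\nu_0} \ , \]
and Markov's inequality applies.

The second property is that $n$ is badly approximable by sums of powers:
\begin{equation}
\label{dioph}
\Big|n-\sum_{i\le j}y_i^k\Big|\ge\frac{N^{1-\eps}}{y_1\cdots y_j} \qquad (0\le j\le\nu_0,\ 1\le y_i\le N) \ .
\end{equation}
The set of $n$ violating this has measure $O(N^{1-\eps}(\log N)^{\nu_0})$.

Take such an $n$ and a sample in $E_n\cap G$. Let $\nu'$ be the number of $j$ with $k\theta_j>w+k\eps$. These variables are outliers, so $\nu'\le\nu$. For $j\le\nu'$,
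\[ \Big|n-\sum_{i\le j}X_{(i)}^k\Big|\le\nu_0X_{(j+1)}^k+2N^{w+2k\eps} \ . \]
Comparing with (\ref{dioph}), and writing $\eps'=4k\eps$, we obtain
\begin{equation}
\label{LP}
\Theta_j+k\theta_{j+1}\ge1-\eps'\quad(0\le j<\nu') \ , \qquad \Theta_{\nu'}\ge1-w-\eps' \ .
\end{equation}
In terms of $\Delta_j=1-\eps'-\Theta_j$, the first inequality reads $\Delta_{j+1}\le\rho\Delta_j$. Hence $\Delta_j\le\rho^j$ for $j\le\nu'$, and there are two alternatives:
\begin{eqnarray}
\nu'\ge g: & \quad \cC\ge\alpha\Theta_g-g\ge\kappa_1-\alpha\eps' \ , \label{alt1}\\
\nu'\le g-1: & \quad \cC\ge\alpha\Theta_{\nu'}-\nu'\ge\kappa_2+(g-1-\nu')-\alpha\eps' \ . \label{alt2}
\end{eqnarray}
Since $\theta_j\le1/k+o(1)$ on $E_n$, the last inequality in (\ref{LP}) rules out the second alternative when $g-1<k(1-w)$.

In both cases of the theorem we thus have $\cC\ge\kappa-\alpha\eps'$ on $E_n\cap G$. Then (\ref{markov}) gives $P\{E_n\}\le N^{h-1-\kappa+O(\eps)}$, which matches (\ref{lower}). Moreover, (\ref{lower}) and (\ref{markov}) show that $\cC\le\kappa+3\eps$ with conditional probability tending to one.

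In case (i) this forces the alternative (\ref{alt1}), with $\Delta_g=\rho^g+O(\eps)$. For $j\le g$ we have $\rho^{j-g}\Delta_g\le\Delta_j\le\rho^j$, so $\theta_j=\Delta_{j-1}-\Delta_j=\rho^{j-1}/k+O(\eps)$. Any further outlier adds only $O(\eps)$ to the cost, so $\theta_{g+1}\le1/\alpha+O(\eps)$.

In case (ii) it forces (\ref{alt2}), with $\nu'=g-1$ and $\Theta_{g-1}=1-w+O(\eps)$. In the same way $\theta_g\le1/\alpha+O(\eps)$. Also $\theta_1=1/k+O(\eps)$, by (\ref{LP}) with $j=0$.

Letting $\eps$ tend to zero sufficiently slowly with $N$ completes the proof of Theorem~\ref{th:power}. \done

\section{Application to sums of two powers}
\label{sec:two}

There are $O(R^{2/k})$ sums of two positive $k$-th powers up to $R$, so most intervals of length $o(R^{1-2/k})$ near $R$ contain none. The greedy algorithm finds one in every interval of length $CR^{\rho^2}$. Br\"udern and Wooley \cite{BW} showed that, for almost all intervals, any exponent above $\rho^2-\sigma_k/k^2$ suffices. Here $\sigma_k=2^{2-k}$ for $k\le7$, and $\sigma_k$ is of order $k^{-2}$ for large $k$. For cubes their threshold is $7/18$. They suggested that any exponent above $1-2/k$ should work, and we know of no later improvement. The pair step needs this statement in a form that allows summands of unequal size.

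\begin{theorem}
\label{th:two}
Let $k\ge3$. There is $c>0$ such that the following holds for every $\eps>0$. Let $R=U^k$ be large, $U^\rho\le V\le U$ and $U^{k-2}\le H\le U^{k-1}$. Call $r\in[R,2R]$ exceptional if fewer than $cUVH/R$ integer points $(x,y)$ of $[U/8,4U]\times[V/8,4V]$ satisfy $H\le r-x^k-y^k\le2H$. Then the exceptional set has measure
\begin{equation}
\label{exceptional}
\ll_{k,\eps} R^{1+\eps}\left(\frac{U^{k-1}}{VH}+\frac{U^{k-1}}{V^k}\right) \ .
\end{equation}
\end{theorem}

The proof is in \ref{app:two}. Its deep input is a spacing estimate of Robert and Sargos \cite{RS}. Applied directly to $k$-th powers, that estimate loses a factor $R^\eps$ on the main term, which is too much for a statement about almost all intervals. We apply it after Poisson summation, to the dual exponent $k/(k-1)$, where the main term has already been removed. Combining these two tools is not new; it is done, for example, in work on pair correlations \cite{RadShubin}.

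\begin{corollary}
Let $k\ge3$, and let $b_1<b_2<\dots$ be the sums of two positive $k$-th powers. For every $\eps>0$,
\[ R^{2-2/k}\ll\sum_{b_i\le R}(b_{i+1}-b_i)^2\ll R^{2-2/k+\eps} \ . \]
Consequently, for $1\le H\le R$, the interval $(m,m+H]$ contains some $b_i$ for all but $O(R^{2-2/k+\eps}/H)$ positive integers $m\le R$.
\end{corollary}

The lower bound is the Cauchy--Schwarz inequality. For the upper bound it suffices to treat the $b_i$ in $[R,3R/2]$. Gaps of length at most $4U^{k-2}$ contribute $O(R^{2-2/k})$, and no gap exceeds $CR^{\rho^2}=o(U^{k-1})$.

For the remaining gaps take $V=U$, so that (\ref{exceptional}) is $O(R^{2-2/k+\eps}/H)$. A gap of length in $(4H,8H]$ contains the exceptional interval $(b_i+2H,b_{i+1})$, of length at least $2H$. So there are $O(R^{2-2/k+\eps}/H^2)$ such gaps, and we sum over dyadic $H$. The last assertion follows because the gaps longer than $H$ have total length at most $H^{-1}\sum(b_{i+1}-b_i)^2$. \done

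These are the bounds anticipated in the introduction of \cite{BW}.

\section{Conclusions}

For integer variables, one condensate accounts for the excess of a higher moment only to leading order. When the mean is fixed below its typical value and both constraints are exact, the rounding error of that condensate is almost always a large deviation in its own right, and it concentrates in turn. The process stops after $s_k$ steps, for every $k\ge3$ and every positive law with $q(x+1)/q(x)\to1$. With power law tails and a free mean, the sample may abandon the greedy expansion for a shorter one. Its phase diagram then depends on how evenly sums of powers are spread.

Theorem~\ref{th:power} does not cover the transition points, nor the range where $\alpha(w-\rho^g)>1$, $g-1\ge k(1-w)$ and $\zeta_{g-1}\ge w$. For an exact constraint, the first open case is the fourth moment with $\alpha>64/5$. A slightly coarser resolution is within reach. For $k=4$, $1/2<h<9/16$ and $\alpha>1/(h-27/64)$, the theorem gives two condensates, of sizes $N^{1/4+o(1)}$ and $N^{3/4-h+o(1)}$. The two exponents merge as $h\downarrow1/2$. We conjecture that, under the exact constraint and for $\alpha>64/5$, two variables each carry a finite fraction of the excess. Proving this seems to require control of sums of two fourth powers at the scale of their mean spacing, which Theorem~\ref{th:two} misses by a factor $R^\eps$.

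\appendix

\section{Local estimates for the tilted sample}
\label{app:local}

We prove Lemma~\ref{lem:local} by the classical method of truncation and tilting \cite{Nagaev}. Recall that $p(x)=e^{-(\beta+o(1))x}$ and $1/2<\tau-\eta<\tau\le3/5$.

{\em Part (a).} Let $\ell=N^{1/(2k-1)}$, $\xi(x)=(x-\bar x,x^k-\mu)$, $z=(A'-m\bar x,B'-m\mu)$ and $b=\Sigma^{-1}z/m$. Then $|b|\ll N^{\tau-1-\eta}=N^{-\eta}\ell^{1-k}$, so that $|b\cdot\xi(x)|\ll N^{-\eta}(1+x)$ for $x\le\ell$. Define the probability distribution
\[ \tilde p(x)=\tilde Z^{-1}p(x)\,e^{b\cdot\xi(x)}\,\mathbf{1}_{x\le\ell} \ . \]
It converges pointwise to $p$ and is bounded by $Ce^{-\beta x/2}$. Taylor expansion gives
\[ \log\tilde Z=\frac12\,b\cdot\Sigma b+O(|b|^3+e^{-c\ell}) \ , \qquad \langle\xi\rangle_{\tilde p}=\Sigma b+O(|b|^2+e^{-c\ell}) \ . \]
Since $N|b|^3\to0$ and $N|b|^2=o(\sqrt N)$, we have $m\langle\xi\rangle_{\tilde p}=z+o(\sqrt N)$ and
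\[ F(r;M\le\ell)=e^{-z\cdot\Sigma^{-1}z/(2m)+o(1)}\ \tilde P\Big\{\sum_{i\le m}\xi(X_i)=z\Big\} \ . \]

The moments of $\tilde p$ converge to those of $p$, and the characteristic function of $(X,X^k)$ converges uniformly. The Fourier proof of the local central limit theorem on $\Lambda$, which has covolume $d$, therefore applies uniformly. It shows that the last probability is $(1+o(1))\,d/(2\pi N\sqrt{\det\Sigma})$.

Next, $z=(O(N^{1/k}),\,r+O(1))$, $(\Sigma^{-1})_{22}=\sigma^{-2}$ and $1/k+\tau<1$. Hence $z\cdot\Sigma^{-1}z/m=r^2/(\sigma^2N)+o(1)$.

Removing the truncation adds at most $Ne^{-\beta\ell/2}$, which is negligible because $r^2/N\le\ell N^{-2\eta}$. Lowering the truncation is also harmless, since $\tilde P\{M>5\beta^{-1}\log N\}\ll N^{-3/2}$.

{\em Part (b).} For $t\ge0$ we have $\langle e^{-t(X^k-\mu)}\rangle_p\le e^{Ct^2}$, because $X^k\ge0$. Chernoff's bound gives the claim for negative $r$.

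Now fix $0<\beta'<\beta$, and let $y\ge1$ and $0\le t\le\beta'y^{1-k}$. On $\{X\le y\}$ we have $tX^k\le\beta'X$. Also $\langle(X^k-\mu)\mathbf{1}_{X\le y}\rangle_p\le0$. The inequality $e^u\le1+u+u^2e^{\max(u,0)}$ then gives $\langle e^{t(X^k-\mu)}\mathbf{1}_{X\le y}\rangle_p\le e^{Ct^2}$, with $C$ depending on $\beta'$. Therefore
\begin{equation}
\label{chernoff}
F(r;M\le y)\ll e^{-tr+CNt^2} \ , \qquad P\{M>y\}\ll Ne^{-\beta'y} \ .
\end{equation}
The choice $y=r^{1/k}$, $t=\min(\beta'r^{-\rho},r/(2CN))$ gives the claim for positive $r$.

{\em Part (c).} For $\lambda\in(0,1]$, take $y=(\lambda r)^{1/k}$ and $t=\beta'(\lambda r)^{-\rho}$ in (\ref{chernoff}). Since $2\rho+1/k=1/\tau$ and $r\ge N^{\tau+\eta}$, we have $Nt^2=o(r^{1/k})$. As $\beta'<\beta$ is arbitrary,
\[ F(r;M^k\le\lambda r)\le\exp\left(-(\beta-o(1))\lambda^{-\rho}r^{1/k}\right) \ . \]
The case $\lambda=1$, with the second bound in (\ref{chernoff}), gives the upper bound on $F(r)$.

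For the lower bound, assign the greedy digits of $r$ to the first few variables, until the remainder is at most $\sqrt N$. This takes a bounded number of steps. The first digit is $(1+o(1))r^{1/k}$ and the others are $O(r^{\rho/k})$. By part (a), the remaining variables contribute a factor $\gg1/N$. This gives $F(r)\ge e^{-(\beta+o(1))r^{1/k}}$. The second assertion of (c) now follows from $\lambda^{-\rho}>1$ for $\lambda<1$. \done

\section{Variance of the number of representations}
\label{app:two}

Write $e(t)=e^{2\pi it}$. Fix a smooth function $0\le\psi\le1$, supported in $[1/8,4]$ and equal to $1$ on $[1/4,2]$. Put
\[ f_U(t)=\sum_{x\in\mathbb{Z}}\psi(x/U)\,e(tx^k) \ , \qquad f_U^*(t)=\int\psi(x/U)\,e(tx^k)\,\upd x \ , \]
and $W_U=f_U-f_U^*$. Integration by parts gives $f_U^*(t)\ll_K U(1+|t|U^k)^{-K}$ for every $K$.

We use the following result of Robert and Sargos \cite[Theorem 2]{RS}. {\em Fix a real $\gamma\ne0,1$. For an integer $M\ge2$ and $\delta>0$, the number of integer quadruples in $(M,2M]^4$ with}
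\[ |m_1^\gamma+m_2^\gamma-m_3^\gamma-m_4^\gamma|\le\delta M^\gamma \]
{\em is $\ll_{\gamma,\eps}M^{2+\eps}+\delta M^{4+\eps}$.}

\begin{lemma}
\label{lem:fourth}
For large $U$ and $0<T\le U^{2-k}$, we have $\int_{|t|\le T}|W_U(t)|^4\,\upd t\ll_{k,\eps} TU^{2+\eps}$.
\end{lemma}

By symmetry and dyadic decomposition, it suffices to integrate over $t\in[T/2,T]$. Let $L=TU^{k-1}$, so that $L\le U$. Poisson summation gives $W_U=\sum_{m\ne0}I_m$, where
\[ I_m=U\int\psi(u)\,e\left(UL\left(\frac tT\,u^k-\frac mL\,u\right)\right)\upd u \ . \]
Choose constants $c<C$ such that $k(t/T)u^{k-1}\in[2c,C/2]$ on the support of $\psi$. For $m\notin[cL,CL]$, the derivative of the phase is $\gg U(|m|+L)$ in absolute value, and its higher derivatives are $O(UL)$. Two integrations by parts give $I_m\ll U^{-1}m^{-2}$, so these terms add up to $O(1)$. If $CL<1$ there are no other terms and we are done.

For $m\in[cL,CL]$, the parameters $t/T$ and $m/L$ lie in a fixed compact set, and the phase has a single positive critical point, which is nondegenerate. The stationary phase formula \cite[Theorem 7.7.5]{Hormander}, with large parameter $UL$, gives uniformly
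\[ I_m=e(1/8)\,\psi\left(\frac{y_m}{U}\right)\left(\frac{y_m}{(k-1)m}\right)^{1/2}e(-z\,m^{1/\rho})+O\left(U(UL)^{-3/2}\right) \ , \]
where $y_m=(m/(kt))^{1/(k-1)}$ and $z=\rho\,(kt)^{-1/(k-1)}$. The errors again add up to $O(1)$.

To separate $m$ from $t$ in the amplitude, use Mellin inversion to write $\psi(u)u^{1/2}=\int\Psi(\xi)u^{i\xi}\upd\xi$, with $\Psi$ integrable. The factor $(y_m/U)^{i\xi}$ is a unimodular function of $m$ times a unimodular function of $t$. Cut $[cL,CL]$ into $O(1)$ dyadic blocks. By Minkowski's inequality, it then suffices to bound the mean over $t\in[T/2,T]$ of
\[ \left(\frac UL\right)^2\Big|\sum_{M<m\le2M}a_m\,e(-z\,m^{1/\rho})\Big|^4 \ , \]
where $M\asymp L$ and the coefficients $|a_m|\le1$ do not depend on $t$. Blocks with $M<2$ trivially contribute $O(U^2)$.

As $t$ runs over $[T/2,T]$, the variable $z$ runs over an interval $I$ of length $|I|\asymp T^{-1/(k-1)}$, with $|\upd z/\upd t|\asymp|I|/T$. Majorize the indicator of $I$ by a Fej\'er kernel whose Fourier transform is supported in $[-1/|I|,1/|I|]$, and expand the fourth power. Its mean is at most a constant times the number of quadruples with
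\[ |m_1^{1/\rho}+m_2^{1/\rho}-m_3^{1/\rho}-m_4^{1/\rho}|\le1/|I| \ . \]
Since $|I|M^{1/\rho}\asymp UL$, this is the count of Robert and Sargos with $\delta\asymp(UL)^{-1}\le L^{-2}$. It is therefore $O(L^{2+\eps})$, and the lemma follows. \done

{\em Proof of Theorem~\ref{th:two}.} If $H<U^{k-2+\eps}$, the bound (\ref{exceptional}) is trivial. So we may assume that $T=U^\eps/H$ satisfies $T\le U^{2-k}\le V^{2-k}$. Fix a smooth nonzero function $0\le\chi\le1$ supported in $[1,2]$, and let
\[ \mathcal{N}(r)=\sum_{x,y\in\mathbb{Z}}\psi(x/U)\,\psi(y/V)\,\chi\left(\frac{r-x^k-y^k}{H}\right) \ . \]
This is at most the number of points counted in the theorem. Let $\mathcal{N}^*(r)$ be the same expression with integrals in place of sums.

Let $r\in[R,2R]$ and $y\in[V/4,V/2]$. Every $x>0$ with $r-x^k-y^k\in[H,2H]$ has $x^k\in[R/2,2R]$, and hence $\psi(x/U)=1$. The integral over $x$ is thus $\gg HU^{1-k}$, and
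\begin{equation}
\label{mainterm}
\mathcal{N}^*(r)\gg UVH/R \ .
\end{equation}

With $\hat\chi(t)=\int\chi(u)e(tu)\,\upd u$, Plancherel's identity reads
\[ \int|\mathcal{N}-\mathcal{N}^*|^2\,\upd r=H^2\int|W_UW_V+W_Uf_V^*+f_U^*W_V|^2\,|\hat\chi(Ht)|^2\,\upd t \ . \]
The range $|t|>T$ is negligible, because $\hat\chi$ decays faster than any power. On $|t|\le T$, Lemma~\ref{lem:fourth} and the Cauchy--Schwarz inequality give
\[ \int_{|t|\le T}|W_UW_V|^2\,\upd t\ll TU^{1+\eps}V=U^{1+2\eps}V/H \ . \]
In the second term, $f_V^*$ is negligible unless $|t|\le T'=\min(T,U^\eps V^{-k})$. By the lemma, $\int_{|t|\le T'}|W_U|^2\,\upd t\ll T'U^{1+\eps}$. So this term contributes $O(U^{1+2\eps}V^{2-k})$ to the integral over $t$. In the same way the third term contributes $O(U^{2-k+2\eps}V)$, which is dominated by the first bound because $H\le U^{k-1}$. Altogether
\[ \int|\mathcal{N}-\mathcal{N}^*|^2\,\upd r\ll U^{2\eps}H^2\left(\frac{UV}{H}+UV^{2-k}\right) \ . \]
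If $c$ is small, then (\ref{mainterm}) shows that $|\mathcal{N}-\mathcal{N}^*|\gg UVH/R$ on the exceptional set. Dividing the last bound by $(UVH/R)^2$ gives (\ref{exceptional}). \done

\end{document}
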